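# Incremental Clustering with Global Auxiliary Solutions Reaches the Optimal $k$-Cluster Value within $k\ln k+O(k)$ Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Incremental algorithms for minimum sum-of-squares clustering insert one center at a time by solving an auxiliary problem, and then improve all centers by a local search. They can miss the global minimum. We ask how many centers they need before their objective value is no larger than the global minimum for $k$ clusters. Suppose that each auxiliary problem is solved globally and each local search descends to a Clarke stationary point. We prove that the worst-case answer lies between $k\ln k-8k$ and $k\ln k+71k$, independently of the number and the spread of the data points. For data in $\mathbb R^n$ it is $\Theta(k\ln(1+\min\{k,n\}))$. If the inserted center is only as good as the best data point, as in the global $k$-means algorithm, then $O(k)$ centers suffice in every fixed dimension. In that case an exponential dependence on the dimension is unavoidable.

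*Keywords:* Cluster analysis, Incremental algorithms, Nonsmooth optimization, Stationary points, Worst-case analysis

## 1. Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centers minimizing the sum of squared distances from the data points to their nearest centers. The problem is nonconvex, and incremental algorithms are a standard way to avoid its poor local minimizers. Examples are the global $k$-means algorithm and its fast version [2], the modified global $k$-means algorithm [3], and the algorithm of Ordin and Bagirov [4]. The DC diagonal bundle method of Karmitsa, Bagirov and Taheri [1] belongs to this family. It places each new center by solving an *auxiliary clustering problem* and then moves all centers to a stationary point.

In [1] the incremental scheme is used to solve the problem globally, and the experiments support this use. The convergence theory, however, gives only stationarity, and global optimality can fail [5, 6]. Let $X_l$ be the solution computed with $l$ centers, $f(X_l)$ its value, and $f_k^*$ the global minimum with $k$ centers. Since the algorithm can be continued past level $k$, we ask:

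*How large must $l$ be to guarantee $f(X_l)\le f_k^*$?*

An answer gives a global meaning to a sequence of local searches, because one run then encloses the unknown optimum between $f(X_l)$ and $f(X_k)$.

The closest earlier results concern approximation with extra centers. Adaptive sampling of $O(k)$ centers gives a constant factor [7, 8, 9], and linear programming gives the factor $1+\varepsilon$ with $O(k\ln(1/\varepsilon))$ centers [10]. Hsu and Telgarsky [11] obtain the latter guarantee for greedy insertion, provided that it starts from a constant-factor approximation. Convergence rates for greedy insertion are studied in [12].

These bounds do not reach the factor one. Applying them with $2k$ in place of $k$ does not help, since the optimal value can decrease very slowly with the number of centers [13]. It is therefore not evident that the required $l$ is bounded by any function of $k$.

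In this paper we answer the question for algorithms whose local searches descend to stationary points.

- With global auxiliary solutions, the worst-case number of centers over all dimensions is $k\ln k+O(k)$, with matching upper and lower bounds (Theorems 5.3 and 7.2).
- Under the same assumption, it is $\Theta(k\ln(1+\min\{k,n\}))$ in $\mathbb R^n$ (Theorem 7.3).
- If each inserted center is at least as good as the best data point, then $5^n(20\ln n+71)k$ centers suffice (Theorem 6.2). Global $k$-means can need exponentially many centers in $n$, already for $k=2$ (Theorem 7.4).

The main step bounds the excess of a stationary point over $f_k^*$ by the *further decrease* of the optimal values beyond level $k$. The same decrease forces the algorithm to keep making progress until it passes $f_k^*$.

Several tools are borrowed. Lemma 2.1 is the classical greedy inequality [14, 11]. Measuring the separation of a cluster by the cost of deleting its center comes from [15], and a similar deletion argument appears in [16]. Pricing centers is the Lagrangian device of [17]. Section 6 uses Yao's cones [18], and the main example of Section 7 is modeled on the tight examples for greedy covering [19]. A related structural study of local minimizers, for well-separated mixtures, is [20].

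The paper has the following structure. Section 2 fixes the notation and Section 3 states the algorithm. Section 4 estimates the objective at stationary points, and Section 5 proves the upper bounds. Section 6 treats algorithms that start from data points. Section 7 constructs worst-case data sets, and Section 8 concludes.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The data set $A$ is a finite family of points in $\mathbb R^n$, with repetitions allowed. Occasionally the points carry positive weights, and then sums and cardinalities are weighted. Rational weights are equivalent to repetitions, up to a common factor.

*Clustering Problem.* For $X=(x^1,\dots,x^l)\in\mathbb R^{nl}$ put
$$r_X(a)=\min_p\|x^p-a\|^2,\qquad f(X)=\sum_{a\in A}r_X(a).$$
This is the cluster function of [1] without the factor $1/|A|$. Its minimum over $\mathbb R^{nl}$ is $f_l^*$. A nonempty set $S$ with centroid $c_S$ satisfies
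$$\sum_{a\in S}\|y-a\|^2=\sum_{a\in S}\|c_S-a\|^2+|S|\,\|y-c_S\|^2. \tag{1}$$

*Auxiliary Clustering Problem.* Given $X$, the auxiliary problem is to minimize $f(X,y)$ over one new center $y$. Equivalently, one maximizes the *gain*
$$G_X(y)=f(X)-f(X,y)=\sum_{a\in A}\big(r_X(a)-\|y-a\|^2\big)_+ .$$
We denote the largest gain by $\lambda(X)$.

*Stationary Points.* We call $X$ *stationary* if there are numbers $\pi_p(a)\ge0$ with $\sum_p\pi_p(a)=1$, positive only when $x^p$ is a nearest center to $a$, such that
$$\sum_{a\in A}\pi_p(a)(x^p-a)=0,\qquad p=1,\dots,l.$$
By the subdifferential formulas in [1, Section 4], this is Clarke stationarity. It holds at inf-stationary points and at fixed points of the $k$-means algorithm. By (1), a stationary point satisfies
$$f(X)\le\sum_{a\in A}\sum_p\pi_p(a)\|\tilde x^p-a\|^2\quad\text{for all }\tilde x^1,\dots,\tilde x^l\in\mathbb R^n. \tag{2}$$

**LEMMA 2.1.** *For every $X$ and every $j\ge1$ we have $f(X)\le f_j^*+j\lambda(X)$.*

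*Proof.* If $Z=(z^1,\dots,z^j)$ is optimal, then $f(X)-f(Z)\le\sum_iG_X(z^i)$. □

## 3. Incremental Algorithm

Fix $\alpha\in(0,1]$. We study the following form of Algorithm 7.1 of [1].

**ALGORITHM 3.1.** Incremental clustering with accuracy $\alpha$.

*Step 1:* (*Initialization*) Let $X_1$ be the centroid of $A$, and let $l=1$.

*Step 2:* (*Auxiliary problem*) Find $y$ with $G_{X_l}(y)\ge\alpha\lambda(X_l)$.

*Step 3:* (*Local search*) Find a stationary point $X_{l+1}\in\mathbb R^{n(l+1)}$ with $f(X_{l+1})\le f(X_l,y)$. Increase $l$ by one and return to Step 2.

Any sequence generated in this way is called an *$\alpha$-run*. The case $\alpha=1$ means that the auxiliary problems are solved globally. Step 3 allows any descent method that is run to stationarity. It also allows trying several starting points and keeping the best result.

Let $L(k,n)$ be the least $l$ such that $f(X_l)\le f_k^*$ for every data set in $\mathbb R^n$ and every $1$-run. A data set of $k$ distinct points shows that $L(k,n)\ge k$.

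**REMARK 3.1.** Stationarity cannot be omitted. For $A=\{0,1\}$, the descent conditions can be met forever by centers that approach the two points without reaching either. Then $f(X_l)>0=f_2^*$ for all $l$.

## 4. Estimates at Stationary Points

Let $Z=(z^1,\dots,z^j)$ have distinct centers. Let $A^1,\dots,A^j$ be a partition of $A$ into nonempty clusters in which each point is assigned to a nearest center. Define
$$\delta_i=\min_{h\ne i}\|z^i-z^h\|,\qquad D_i=|A^i|\,\delta_i^2,\qquad N_Z(t)=\#\{i\mid D_i<t\},$$
with $\delta_1=\infty$ if $j=1$.

Lemma 2.1 charges $\lambda(X)$ to every cluster of $Z$. At a stationary point, only the clusters with small $D_i$ have to be charged.

**LEMMA 4.1.** *Let $A$ be a weighted data set, let $X$ be stationary, and let $\lambda\ge\lambda(X)$. Then*
$$f(X)\le 50f(Z)+2\lambda N_Z(4096\lambda), \tag{3}$$
$$f(X)\le f(Z)+98n^2\big(f(Z)-f_{2j}^*\big)+2\lambda N_Z(4096n^2\lambda). \tag{4}$$

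*Proof.* Take $\nu=1$ for (3) and $\nu=n$ for (4). Write $r=r_X(a)$, $v=r_Z(a)$ and $\rho_i=\|a-z^i\|$, and put $s_i=\min_p\|x^p-z^i\|$. Since $G_X(z^i)\le\lambda$,
$$\sum_{a\in A^i}(r-v)_+\le\lambda. \tag{5}$$

Call $a\in A^i$ *inner* if $\rho_i<s_i/4$, and *outer* otherwise. Let $P_i$ be the sum of $s_i\rho_i$ over the outer points of $A^i$. An inner point satisfies $r-v\ge(s_i-\rho_i)^2-\rho_i^2\ge s_i^2/2$. An outer point satisfies
$$s_i^2\le4s_i\rho_i,\qquad r-v\le(\rho_i+s_i)^2-\rho_i^2\le6s_i\rho_i. \tag{6}$$
Together with (5), this gives
$$|A^i|s_i^2\le2\lambda+4P_i. \tag{7}$$

*Moving the centers.* Let $I=\{i\mid 32\nu s_i\le\delta_i\}$. The closed balls with centers $z^i$ and radii $2s_i$, $i\in I$, are disjoint. Move each center of $X$ that lies in one of these balls to the corresponding $z^i$, and leave the others in place. Denote the new position of $x$ by $\tilde x$.

For $a\in A$, let $T(a)$ be the largest value of $\rho_i^2-v$ over the indices $i$ satisfying
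$$\rho_i\ge16\nu s_i,\qquad \rho_i^2-v<8s_i\rho_i. \tag{8}$$
Put $T(a)=0$ if there is no such index.

Let $a\in A^h$, let $x$ be any center of $X$ nearest to $a$, and put $\eta=\|\tilde x-a\|^2-v$. We claim that
$$\eta\le2(r-v)_++T(a). \tag{9}$$
If $x$ is not moved, then $\eta=r-v$. If it is moved to $z^h$, then $\eta=0$. Suppose that it is moved to $z^i$ with $i\ne h$. Since $\delta_i\le\rho_i+\rho_h\le2\rho_i$, we have $\rho_i\ge16\nu s_i$. Also $r\ge(\rho_i-2s_i)^2$, so
$$\eta=\rho_i^2-v\le r-v+4s_i\rho_i.$$
If $\eta\ge8s_i\rho_i$, this yields $\eta\le2(r-v)$. Otherwise (8) holds and $\eta\le T(a)$. This proves (9).

Moreover, $\eta=0$ when $h\in I$ and $a$ is inner. Indeed, in that case $\|x-z^h\|\le\sqrt r+\rho_h\le2\rho_h+s_h\le2s_h$.

*Summation.* Apply (2) to the moved centers and use (5), (6) and (9):
$$f(X)-f(Z)\le\sum_aT(a)+12\sum_{h\in I}P_h+\sum_{h\notin I}2\lambda.$$
Let $h\notin I$. If $P_h\ge\lambda/2$, then $2\lambda\le4P_h$. If $P_h<\lambda/2$, then (7) gives $D_h<1024\nu^2|A^h|s_h^2<4096\nu^2\lambda$. Therefore
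$$f(X)\le f(Z)+\sum_aT(a)+12\sum_hP_h+2\lambda N_Z(4096\nu^2\lambda). \tag{10}$$

*Proof of (3).* Outer points satisfy $s_i\rho_i\le4v$, so $\sum_hP_h\le4f(Z)$. Condition (8) implies $\rho_i^2-v<\rho_i^2/2$, so $T(a)\le v$. Now (10) gives (3).

*Proof of (4).* Put $H=f(Z)-f_{2j}^*$, and let $U$ consist of the $n$ coordinate vectors and their negatives. Fix numbers $\tau_i\ge0$. For each $u\in U$, adding the $j$ centers $z^i+\tau_iu$ to $Z$ decreases $f$ by at most $H$. Hence
$$\psi(a)=\max_{i,\;u\in U}\big(v-\|a-z^i-\tau_iu\|^2\big)_+$$
satisfies $\sum_a\psi(a)\le2nH$. For each $a$ and $i$, some $u\in U$ has $u^T(a-z^i)\ge\rho_i/\sqrt n$. Thus
$$\psi(a)\ge\frac{2\tau_i\rho_i}{\sqrt n}-\tau_i^2-(\rho_i^2-v).$$

First choose $\tau_i=s_i/(4\sqrt n)$. At an outer point of $A^i$ we get $\psi(a)\ge s_i\rho_i/(4n)$, so $\sum_hP_h\le8n^2H$.

Next choose $\tau_i=16\sqrt n\,s_i$. Under (8) with $\nu=n$,
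$$\psi(a)\ge32s_i\rho_i-256ns_i^2-8s_i\rho_i\ge8s_i\rho_i.$$
Hence $\sum_aT(a)\le2nH$. Substituting both estimates in (10) gives (4). □

Estimate (3) is independent of the dimension, but it loses a factor on all of $f(Z)$. The next lemma confines this loss to the part of $f(Z)$ that additional centers could remove.

**LEMMA 4.2.** *Let $X$ be stationary with $l$ centers, let $\lambda\ge\lambda(X)$, and let $b\le f_{jl}^*$. Then*
$$f(X)-b\le50\big(f(Z)-b\big)+2\lambda N_Z(4096\lambda).$$

*Proof.* For each pair $(i,p)$ with $\omega_{ip}=\sum_{a\in A^i}\pi_p(a)>0$, put
$$c_{ip}=\frac1{\omega_{ip}}\sum_{a\in A^i}\pi_p(a)\,a.$$
Let $A'$ consist of the points $c_{ip}$ with weights $\omega_{ip}$. Primes indicate quantities computed for $A'$.

A difference $\|y-a\|^2-\|\bar y-a\|^2$ is affine in $a$. Consequently $x^p$ is a center of $X$ nearest to $c_{ip}$, and $z^i$ is a center of $Z$ nearest to $c_{ip}$. With these assignments, $X$ is stationary for $A'$ and the numbers $D_i$ are unchanged. The same observation and the convexity of $t\mapsto t_+$ give $G'_X(y)\le G_X(y)$ for all $y$.

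By (1), $f'(X)=f(X)-B$ and $f'(Z)=f(Z)-B$, where
$$B=\sum_{i,p}\sum_{a\in A^i}\pi_p(a)\|a-c_{ip}\|^2.$$
There are at most $jl$ points $c_{ip}$, so $B\ge f_{jl}^*\ge b$. Applying (3) to $A'$ gives
$$f(X)\le50f(Z)-49B+2\lambda N_Z(4096\lambda),$$
and the claim follows. □

## 5. Reaching the Global Minimum Value

We now fix $k$ and choose $Z$ according to the size of the current gain.

**LEMMA 5.1.** *There are numbers $\Delta_1,\dots,\Delta_{k-1}\ge0$ with the following property. For every $\mu>0$ there is a point $Z_\mu$, with at most $k$ distinct centers and nonempty clusters, such that*
$$f(Z_\mu)=f_k^*+\sum_{\Delta_i\le\mu}\Delta_i,$$
$$tN_{Z_\mu}(t)\le\frac15\sum_{\Delta_i>\mu}(11t-\Delta_i)_+\quad\text{whenever }11t\ge\mu.$$

*Proof.* Consider $F(t)=\min_{1\le j\le k}(f_j^*+jt)$ for $t\ge0$. This function is concave and piecewise linear. Its slopes are integers between $1$ and $k$, its last slope is $1$, and $F(0)=f_k^*$. Listing its breakpoints with multiplicity and padding the list with zeros, we obtain
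$$F(t)=f_k^*+t+\sum_{i=1}^{k-1}\min\{t,\Delta_i\}.$$

Let $j$ be the smallest index attaining $F(\mu)$. It equals the right derivative of $F$ at $\mu$, so $j=1+\#\{i\mid\Delta_i>\mu\}$. Let $Z_\mu$ be a global minimizer with $j$ centers. The first formula follows from $f_j^*=F(\mu)-j\mu$. If $j=1$, the second formula is trivial.

Suppose that $j\ge2$. Then $f_{j-1}^*>f_j^*$, so the centers are distinct and are the centroids of nonempty clusters. Let $i^+$ be the index of the center nearest to $z^i$ among the others, with ties resolved in favor of the smallest index.

The map $i\mapsto i^+$ has no cycle of length three or more. Along such a cycle all distances would be equal, and the tie rule would give $(i^+)^+<i$ at every vertex. The edges $\{i,i^+\}$ therefore form a forest, which we color with two colors. One color class contains a set $I_0$ of at least $N_{Z_\mu}(t)/2$ indices with $D_i<t$.

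Delete the centers indexed by $I_0$, and assign each affected cluster $A^i$ to the surviving center $z^{i^+}$. By (1), this costs $D_i$ for each $i\in I_0$. Hence
$$F(11t)\le f_j^*+t|I_0|+11t\,(j-|I_0|).$$
For $11t\ge\mu$ this rearranges to
$$10t|I_0|\le f_j^*+11tj-F(11t)=\sum_{\Delta_i>\mu}(11t-\Delta_i)_+ .\qquad\square$$

**LEMMA 5.2.** *Let $M,K\ge1$ and $b\in\mathbb R$, and let $l_1$ be an integer with $\alpha l_1\ge4.4\,k\ln(1+2.5KM)$. Suppose that the first $l_1$ points $X$ of an $\alpha$-run satisfy*
$$f(X)-b\le M\big(f(Z_\mu)-b\big)+2\lambda N_{Z_\mu}(K\lambda) \tag{11}$$
*for all $\mu>0$ and all $\lambda\ge\lambda(X)$. Then $f(X_{l_1})-b\le M(f_k^*-b)$.*

*Proof.* Define
$$\Phi(\lambda)=b+M(f_k^*-b)+\sum_{i=1}^{k-1}\min\Big\{M\Delta_i,\ 4.4\Big(\lambda-\frac{\Delta_i}{11K}\Big)_+\Big\}.$$
Given $\lambda>0$, choose $\mu$ by $M\mu=4.4(\lambda-\mu/(11K))$. Then $0<\mu<11K\lambda$. The minimum in the $i$th term is attained by its first entry when $\Delta_i\le\mu$, and by its second entry otherwise. Thus (11) and Lemma 5.1 with $t=K\lambda$ give $f(X)\le\Phi(\lambda)$ for all positive $\lambda\ge\lambda(X)$. By continuity,
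$$f(X_l)\le\Phi(\lambda(X_l)),\qquad l\le l_1. \tag{12}$$

For $\Phi(0)<u\le\max\Phi$, let $t(u)$ be the least $t$ with $\Phi(t)\ge u$. This function is positive and nondecreasing. A term of $\Phi$ with $\Delta_i>0$ has slope $4.4$ on an interval whose endpoints have ratio $1+2.5KM$, and it is constant on either side of that interval. Therefore
$$\int_{\Phi(0)}^{\max\Phi}\frac{du}{t(u)}=\int_0^\infty\frac{\Phi'(t)}t\,dt\le C(k-1),\qquad C=4.4\ln(1+2.5KM).$$

Suppose that $f(X_{l_1})>\Phi(0)$. By (12), $\lambda(X_l)\ge t(f(X_l))$ for every $l<l_1$. Hence
$$\int_{f(X_{l+1})}^{f(X_l)}\frac{du}{t(u)}\ge\frac{\alpha\lambda(X_l)}{t(f(X_l))}\ge\alpha.$$
Summing gives $\alpha(l_1-1)\le C(k-1)$. This is impossible, because $\alpha l_1\ge Ck$ and $C>1\ge\alpha$. □

**THEOREM 5.3.** *For every data set in $\mathbb R^n$, every $\alpha$-run and every $k\ge1$, we have $f(X_l)\le f_k^*$ for some*
$$l\le\frac k\alpha\Big(\min\Big\{\ln\frac k\alpha,\ 20\ln n\Big\}+71\Big),$$
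*and hence for all larger $l$.*

*Proof.* We apply Lemma 5.2 with $b=f_J^*$ and either of the following choices.

| | $M$ | $K$ | $l_1$ | $J$ |
|---|---|---|---|---|
| (a) | $50$ | $4096$ | $\lceil58k/\alpha\rceil$ | $kl_1$ |
| (b) | $99n^2$ | $4096n^2$ | $\lceil(61+18\ln n)k/\alpha\rceil$ | $2k$ |

Condition (11) follows from Lemma 4.2 in case (a) and from (4) in case (b). The condition on $l_1$ holds because $4.4\ln512001<58$ and $4.4\ln1013761<61$.

Put $E_l=f(X_l)-f_k^*$ and $\lambda_0=(f_k^*-f_J^*)/J$. Lemma 5.2 gives
$$E_{l_1}\le(M-1)(f_k^*-f_J^*)\le MJ\lambda_0. \tag{13}$$
If $\lambda_0=0$, the value $f_k^*$ has already been reached. Otherwise, as long as $E_l>0$, Lemma 2.1 with $j=k$ and with $j=J$ yields $\lambda(X_l)\ge\max\{E_l/k,\lambda_0\}$. Thus
$$E_{l+1}\le\min\{(1-\alpha/k)E_l,\ E_l-\alpha\lambda_0\}. \tag{14}$$

After $\lceil(k/\alpha)\ln(MJ/k)\rceil$ further iterations we have $E_l\le kl_0$ with $l_0=\lambda_0$. After another $\lceil k/\alpha\rceil$ iterations we have $E_l\le0$. The total number of centers is at most
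$$l_1+\frac k\alpha\Big(\ln\frac{MJ}k+3\Big).$$
In case (a), $l_1\le59k/\alpha$ and $MJ/k\le2950k/\alpha$, so the total is at most $(k/\alpha)(\ln(k/\alpha)+70)$. In case (b), $l_1\le(62+18\ln n)k/\alpha$ and $MJ/k=198n^2$, so it is at most $(k/\alpha)(20\ln n+71)$. □

## 6. Starting from Data Points

Practical algorithms solve the auxiliary problem only locally, from starting points derived from the data. We consider those with the following property.

**ASSUMPTION 1.** The point $X_1$ is the centroid of $A$, every $X_l$ is stationary, and $f(X_{l+1})\le\min_{a\in A}f(X_l,a)$.

The algorithms of [2, 3] satisfy this assumption. So does Algorithm 7.1 of [1], provided that its local searches are run to stationarity and its set of starting points contains one that is at least as good as the best data point. The centroids selected by the procedure of [4] include such a point; see [6, Section 3.1].

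Let $\gamma_n$ be the least number of cones with apex $0$ and angular diameter at most $\pi/3$ that cover $\mathbb R^n$. Then $\gamma_1=2$ and $\gamma_2\le6$. In general $\gamma_n\le5^n$, because the unit sphere has a $1/2$-net with at most $5^n$ points.

**LEMMA 6.1.** *For every $X$ there is $a\in A$ with $G_X(a)\ge\lambda(X)/\gamma_n$.*

*Proof.* Assume that $\lambda(X)>0$, and let $y$ maximize $G_X$. Translate the cones to $y$. The data points in one of them contribute at least $\lambda(X)/\gamma_n$ to $G_X(y)$. Let $a$ be the one among them that is closest to $y$. Every data point $a'$ in this cone satisfies
$$\|a'-a\|^2\le\|a'-y\|^2+\|a-y\|^2-\|a'-y\|\,\|a-y\|\le\|a'-y\|^2.$$
Its contribution to $G_X(a)$ is therefore at least its contribution to $G_X(y)$. □

**THEOREM 6.2.** *Under Assumption 1, $f(X_l)\le f_k^*$ for all $l\ge\gamma_n(20\ln n+71)k$.*

*Proof.* By Lemma 6.1, the sequence is an $\alpha$-run with $\alpha=1/\gamma_n$. Apply Theorem 5.3. □

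## 7. Worst-Case Data Sets

In the examples below, the local search is the ordinary $k$-means algorithm.

*Construction.* Let $k\ge3000$. Put $W_1=1$ and
$$w_l=\frac{W_l}k+\frac{1000}{k^2},\qquad W_{l+1}=W_l-w_l.$$
Solving the recursion gives
$$kw_l=W_l+\frac{1000}k=\Big(1+\frac{1000}k\Big)\Big(1-\frac1k\Big)^{l-1}.$$
Let $\bar l$ be the last index with $W_l\ge1000/k$. Since $(1-1/k)^{k-1}\ge e^{-1}\ge(1-1/k)^k$, we have
$$k\ln k-8k<(k-1)\ln(k/2000)<\bar l\le k\ln k.$$

Keep $w_1,\dots,w_{\bar l}$, and redefine the next $k$ weights to be equal to $W_{\bar l+1}/k$. These $\bar l+k$ weights are positive and rational, and they sum to one.

Take orthonormal vectors $e_1,\dots,e_k,u_1,\dots,u_{\bar l+k}$. The data set consists of the points
$$a_{ij}=e_i+u_j\quad\text{with weights }w_j/k.$$
We call $i$ the *row* and $j$ the *column* of $a_{ij}$. The dimension is at most $k(\ln k+2)$.

Let $\bar e=\frac1k\sum_ie_i$. For $l\le\bar l$, let $X_l$ consist of the centroids $\bar e+u_j$ of the columns $j<l$, together with the common centroid of the remaining columns. Thus $X_1$ is the centroid of the data.

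**LEMMA 7.1.** *For every $l\le\bar l$ the following statements hold.*

*(i) $f(X_l)>1\ge f_k^*$.*

*(ii) The auxiliary problem at $X_l$ has the unique global solution $y_l=\bar e+u_l$, and $(1-4/k)w_l\le\lambda(X_l)\le w_l$.*

*(iii) If $l<\bar l$, the $k$-means algorithm started at $(X_l,y_l)$ ends at $X_{l+1}$.*

*Proof.* Call the columns $j\ge l$ the *pool*. For these columns put $p_j=w_j/W_l$, and define
$$c=\bar e+\sum_{j\ge l}p_ju_j,\qquad\theta=p_l,\qquad\sigma=\sum_{j\ge l}p_j^2,\qquad\kappa=1-\frac1{k\theta}.$$
The construction gives $p_j<\theta$ for $j>l$, and
$$\frac1k<\theta\le\frac2k,\qquad\sigma\le\theta,\qquad w_l\le w_1\le\frac2k,\qquad\kappa w_l=\frac{1000}{k^2}.$$
In particular, $\kappa>4\theta$.

A point is at squared distance $1-1/k$ from the centroid of its own column, and at squared distance $3-1/k$ from the centroid of any other column. A pool point $a_{ij}$ is at squared distance $2-1/k-2p_j+\sigma$ from $c$. Hence the points of a column $j<l$ are assigned to their own centroid, and the pool is assigned to $c$.

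Adding $y_l$ transfers exactly column $l$ to the new center. One centroid update then gives the fixed point $X_{l+1}$, which proves (iii). Moreover,
$$f(X_l)=1-\frac1k+W_l(1-\sigma)>1.$$
The $k$ row centroids have cost $1-\sum_jw_j^2<1$. This proves (i).

For (ii), write the gain as $G_{\rm pool}(y)+G_{\rm old}(y)$, where the second term comes from the columns $j<l$.

*Gain from the pool.* Let $S$ be a nonempty subset of the pool. Let $q_j$ and $g_i$ be its weights in column $j$ and row $i$, divided by $W_l$. Put $p=\sum_jq_j$ and $h_j=q_j/p_j$. By (1), moving the center of $S$ from $c$ to $y$ saves at most $W_l\Gamma(S)$, where
$$p\,\Gamma(S)=\sum_i\Big(g_i-\frac pk\Big)^2+\sum_j(q_j-pp_j)^2.$$
Equality holds only when $y$ is the centroid of $S$. For column $l$, the value of $\Gamma$ is $\Gamma_0=\theta(1-2\theta+\sigma)$. We show that every other set has a smaller value.

We have $g_i-p/k=\frac1k\sum_jp_j(\mathbf 1_S(a_{ij})-h_j)$. Jensen's inequality therefore gives
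$$\sum_i\Big(g_i-\frac pk\Big)^2\le\frac1k\sum_jp_jh_j(1-h_j). \tag{15}$$

If $p\ge2\theta$, then
$$p\,\Gamma(S)\le\theta\sum_jp_j\big[h_j(1-h_j)+(h_j-p)^2\big]=\theta p(1-p).$$
Thus $\Gamma(S)\le\theta(1-2\theta)<\Gamma_0$.

If $p<2\theta$, put $Q=\sum_jq_j^2\le p\min\{p,\theta\}$. The right-hand side of (15) is at most $(p-Q/\theta)/k$. Since $p_j\ge q_j$, we also have $\sum_j(q_j-pp_j)^2\le Q-2pQ+p^2\sigma$. Hence
$$\Gamma(S)\le\frac1k+(\kappa-2p)\frac Qp+p\sigma\le\frac1k+(\kappa-2p)\min\{p,\theta\}+p\sigma.$$
The last expression is strictly increasing on $(0,\theta]$ and strictly decreasing on $[\theta,2\theta)$. Its value at $p=\theta$ is $\Gamma_0$. Equality throughout forces $p=\theta$ and $Q=\theta^2$, so $S$ is column $l$.

It follows that $G_{\rm pool}$ has the unique maximizer $y_l$, with value
$$W_l\Gamma_0=w_l(1-2\theta+\sigma)\ge w_l-8/k^2. \tag{16}$$

*Gain from the other columns.* Distinct data points have squared distance at least $2$. Thus any $s$ of them satisfy $\sum\|a-y\|^2\ge s-1$ for every $y$, and so
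$$G_{\rm old}(y)\le w_1/k\le2/k^2.$$

Suppose that $G_{\rm old}(y)>0$. Then $\|y-a_{ij}\|<1$ for some $i$ and some $j<l$. Write $z=y-c=z_1+z_2$, where $z_1$ is the orthogonal projection of $z$ onto the span of $u_l,u_{l+1},\dots$. The component of $a_{ij}-c$ orthogonal to this span has norm $\sqrt{2-1/k}>4/3$, while $\|a_{ij}-c\|<2$. Hence $\|z_2\|>1/3$ and $\|z\|<3$.

A pool point $a$ gains $(2z^T(a-c)-\|z\|^2)_+$ per unit weight, which is at most $(z^T(a-c))^2/\|z\|^2$. Under the normalized weights of the pool, the row and column indices are independent. Their variances add, and therefore
$$G_{\rm pool}(y)\le W_l\,\frac{\|z_2\|^2/k+\theta\|z_1\|^2}{\|z\|^2}\le w_l\Big(1-\frac\kappa{81}\Big).$$
The total gain at $y$ is at most $w_l-1000/(81k^2)+2/k^2<w_l-10/k^2$. This is smaller than (16). Consequently $y_l$ is the unique global solution and $\lambda(X_l)=w_l(1-2\theta+\sigma)$, which proves (ii). □

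**THEOREM 7.2.** *For every $k\ge1$,*
$$k\ln k-8k<\sup_nL(k,n)\le k\ln k+71k.$$

*Proof.* The upper bound is Theorem 5.3. The lower bound follows from Lemma 7.1 when $k\ge3000$, and from $L(k,n)\ge k$ otherwise. □

**THEOREM 7.3.** *For all $k,n\ge1$, with $d=\min\{k,n\}$,*
$$k\max\Big\{1,\frac{\ln d-19}4\Big\}\le L(k,n)\le k(20\ln d+71).$$

*Proof.* Only the lower bound for $\ln d>19$ remains to be proved. Put $k_0=\lfloor\sqrt d\rfloor$ and $q=\lfloor k/k_0\rfloor$. The data set constructed above with parameter $k_0$ fits in $\mathbb R^n$. Take $q$ copies of it, translated by $Re,R^2e,\dots,R^qe$, where $e$ is a unit vector and $R$ is large.

We first show that the solution with $q$ centers has one center at the centroid of each copy. Suppose that the copies $p+1,\dots,q$ have their own centers and that the first $p\ge2$ copies share their centroid. Rescale by $R^{-p}$. As $R\to\infty$, the gain converges uniformly to
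$$(p-1)\big(p^{-2}-\|y\|^2\big)_++\big((1-1/p)^2-\|y-e\|^2\big)_+ .$$
The two terms are positive on disjoint balls. The only maximizers are $e$ and, when $p=2$, also $0$. For large $R$, every global auxiliary solution is close to such a maximizer. The $k$-means algorithm then separates copy $p$ from the first $p-1$ copies and stops. The assertion follows by induction.

From then on, a new center can improve only one copy. By Lemma 7.1, each iteration advances a copy with the largest gain from its stage $l$ to stage $l+1$, until a copy at stage $\bar l$ is selected. At that moment, the stage $l$ of every other copy satisfies
$$(1-4/k_0)w_l\le w_{\bar l}=(1-1/k_0)^{\bar l-l}w_l.$$
This implies $l\ge\bar l-4$. The number of centers is therefore at least
$$q(\bar l-4)\ge qk_0(\ln k_0-9)\ge\frac k4(\ln d-19).$$
By Lemma 7.1(i), the objective value still exceeds $q\ge f_{qk_0}^*\ge f_k^*$. □

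Finally, we show that the exponential factor in Theorem 6.2 cannot be replaced by a subexponential one.

**THEOREM 7.4.** *For every $n\ge2$ there is a data set in $\mathbb R^n$ on which the global $k$-means algorithm satisfies $f(X_l)>f_2^*$ for all $l\le e^{(n-1)/64}/8$.*

*Proof.* Let $N=\lfloor e^{(n-1)/64}\rfloor$. There are unit vectors $u_1,\dots,u_N$, orthogonal to the first coordinate vector $e_1$, with $|u_s^Tu_t|\le1/4$ for $s\ne t$. Indeed, for normalized random sign vectors each pair fails with probability at most $2e^{-(n-1)/32}$ by Hoeffding's inequality, and a union bound applies.

Take the $m=4N$ points $\pm\sqrt{0.4}\,e_1\pm u_s$. They sum to zero, have squared norm $1.4$, and have pairwise squared distances at least $1.5$. The two centers $\pm\sqrt{0.4}\,e_1$ show that $f_2^*\le m$.

If at most $m/32$ points are removed, the centroid $c$ of the rest has norm at most $\sqrt{1.4}/31$. Every data point then satisfies $\|a-c\|^2\le1.4(32/31)^2<1.5$. Hence a new center placed at one of the remaining points attracts only that point, and the $k$-means algorithm stops after updating $c$.

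By induction, for $l-1\le m/32$ the solution $X_l$ consists of $l-1$ singleton clusters and one large cluster. Therefore
$$f(X_l)=(m-l+1)(1.4-\|c\|^2)>m.\qquad\square$$

## 8. Conclusions

An incremental algorithm whose local searches descend to stationary points reaches the exact optimal $k$-cluster value after a number of steps that does not depend on the size or the spread of the data. With global auxiliary solutions, this number is $k\ln k+O(k)$ in the worst case over all dimensions, and $\Theta(k\ln(1+\min\{k,n\}))$ in $\mathbb R^n$. With starting points taken from the data, it is $O(k)$ in fixed dimension, but the constant can be exponential in $n$. The quality of the auxiliary solutions thus separates a logarithmic dependence on the dimension from an exponential one.

The results count centers rather than running time, and they assume exact stationarity. The constants have not been optimized. In particular, the leading constant of $L(k,n)$ for $n$ much smaller than $k$ remains undetermined.
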